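# The Critical Power Weight for Solid Harmonic Wavelet Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the weight on the angular degree $\ell$ affects the deformation stability of nonwindowed solid harmonic scattering. We work in dimension $n\ge3$, with at least two layers and radial profiles whose decay bounds are uniform in $\ell$. With weights $\ell^s$ in place of $2^{-\ell}$, Lipschitz stability holds for all such profiles exactly when $s<0$. For $0<s<1$ and any nonzero profile shared by all degrees, the worst error under deformations with gradient at most $\varepsilon$ has order $\varepsilon^{1-s}$. The unweighted norm is finite and its error is $O(\varepsilon\log(1/\varepsilon))$, but we construct smooth wavelets for which this error is at least $c\,\varepsilon\sqrt{\log(1/\varepsilon)}$.

## 1 General Notation

Throughout, $n\ge3$ and $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. For $\tau\in C^2(\mathbb R^n;\mathbb R^n)$, put $L_\tau f(x)=f(x-\tau(x))$. The supremum of the operator norm of the Jacobian is $\|D\tau\|_\infty$, and the diameter of the range of $\tau$ is $\|\Delta\tau\|_\infty$. A *shear* is a field $\tau(x)=\theta(x_2)e_1$ with $\theta$ real, smooth and periodic. Its deformation preserves volume.

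A periodic function $u$ has mean $\langle u\rangle$, Fourier coefficients $\widehat u$, and norm $\|u\|_{\rm av}=\langle|u|^2\rangle^{1/2}$. Positive constants $c,C$ may depend on the dimension, the depth, the weight exponent and a fixed profile. They never depend on the degree, the scale or the size of the deformation.

## 2 Introduction

Mallat [7] built the scattering transform as a cascade of wavelet convolutions and moduli, and proved its stability under small deformations. Finite depth, nonwindowed versions are treated in [2]. For molecular regression, the authors of [5] obtained rotation invariance from solid harmonic wavelets, which are grouped by scale and by the degree $\ell$ of a spherical harmonic.

The author of [1] keeps every degree and gives degree $\ell$ the weight $2^{-\ell}$. For radial profiles with decay constants $O(\ell^p)$ and $\|D\tau\|_\infty<1/(2n)$, Theorem 16 of [1] states that the $k$-layer transform satisfies

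$$\|S^kf-S^kL_\tau f\|\le CK(\tau)\|f\|_2^2,\tag{1}$$

where

$$K(\tau)=\|D\tau\|_\infty+\Big(\|D\tau\|_\infty\max\Big\{\log\frac{\|\Delta\tau\|_\infty}{\|D\tau\|_\infty},1\Big\}+\|D^2\tau\|_\infty\Big)^2 .$$

The exponential weight absorbs a commutator constant $O(\ell^{n/2+1+p})$ for each of the roughly $\ell^{n-2}$ wavelets of degree $\ell$. These constants would also permit weights $\ell^s$ with $s<-2n-2p-1$. We ask how far the weight can be raised, and whether it can be dropped.

The closest lower bounds we know concern other transforms. Nicola and Trapasso [8] show that wavelet scattering is unstable in Hölder norms of order below one. Getter and Trapasso [6] find sharp Sobolev thresholds for planar wave-packet scattering by pushing a packet across a thin frequency channel. The solid harmonic modulus has no angular channels to cross, because its response to a plane wave does not depend on the direction of the wave. Our angular obstruction comes from interference between frequencies, detected by the second layer.

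## 3 Our Contributions

Give degree $\ell$ the weight $\ell^s$, let $k\ge2$, and assume the decay conditions of [1] with $p=0$. For small $\varepsilon$, we bound the supremum of the left side of (1) over $\|f\|_2=1$ and $\|D\tau\|_\infty\le\varepsilon$ as follows. The lower bounds use one profile for all degrees.

| Weight | Upper bound | Lower bound |
|---|---|---|
| $s<0$ | $C\varepsilon$ | |
| $s=0$ | $C\varepsilon\log(1/\varepsilon)$ | $c\varepsilon\sqrt{\log(1/\varepsilon)}$, for explicit smooth profiles |
| $0<s<1$ | $C\varepsilon^{1-s}$ | $c\varepsilon^{1-s}$, for every nonzero profile |

For general $p$, it follows that (1) holds throughout the class of [1] if and only if $s<-2p$. We do not determine the exact power of the logarithm at $s=0$.

We also show that the choice of radial profile cannot protect a large degree $\ell$. If the degree one wavelet covers all frequencies, a deformation with gradient $O(1/\ell)$ changes some two-layer coefficient by a fixed fraction of its largest possible value.

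The upper bounds use classical commutator and paraproduct methods [3, 10], together with Mallat's layer-by-layer argument [7]. Differentiation along a deformation is used for wave packets in [6]. The new point in our upper bounds is the dependence on $\ell$. The endpoint example uses the bounded Riesz product of Salem and Zygmund [9]. Proofs are in the appendices, and none relies on the estimates of [1].

## 4 Background and Basic Properties

### 4.1 Hyperspherical Harmonics

For $\ell\ge1$, let $\{Y_{\ell,m}\}_{m=1}^{N(n,\ell)}$ be an orthonormal basis of the spherical harmonics of degree $\ell$. Put $\lambda=(n-2)/2$, and let $P_\ell$ be the Gegenbauer polynomial of index $\lambda$ with $P_\ell(1)=1$. Set

$$Z_\ell=\big(N(n,\ell)/|\mathbb S^{n-1}|\big)^{1/2}P_\ell .$$

Then $Z_\ell(\omega_1)$ has mean zero and norm one in $\mathbf L^2(\mathbb S^{n-1})$.

**Lemma 1** ([11], Theorem 8.21.8 and (4.9.19)). *There is $c_n>0$ such that, uniformly for $|\beta|\le\pi/6$,*

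$$Z_\ell(\sin\beta)=c_n(\cos\beta)^{-\lambda}\cos\big((\ell+\lambda)\beta-\ell\pi/2\big)+O(1/\ell).\tag{2}$$

*Moreover, with $(\lambda)_a$ denoting the rising factorial,*

$$P_\ell(\cos\alpha)=\sum_{a=0}^\ell\binom\ell a\frac{(\lambda)_a(\lambda)_{\ell-a}}{(2\lambda)_\ell}e^{i(\ell-2a)\alpha}.$$

These coefficients give the law of a binomial variable whose success probability has the $\mathrm{Beta}(\lambda,\lambda)$ distribution. Hence

$$P_\ell(\cos\alpha)=\mathbb E\,e^{iq\alpha}\tag{3}$$

for a random integer $q$ with $|q|\le\ell$ and $q\equiv\ell\pmod2$. By the law of large numbers, $q/\ell$ converges in law to a variable $X$ with density proportional to $(1-x^2)^{\lambda-1}$ on $(-1,1)$. For a function $z$ of $q$, write $\|z\|_{\mathbb E}=(\mathbb E|z|^2)^{1/2}$.

### 4.2 Solid Harmonic Wavelets and Their Multipliers

A *profile* is a real function $g$ with $r^{n-1}g\in\mathbf L^1(0,\infty)$. Given profiles $g_\ell$, define

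$$\psi_{\ell,m}(x)=g_\ell(|x|)Y_{\ell,m}(x/|x|),\qquad \psi_{j,\ell,m}(x)=2^{-nj}\psi_{\ell,m}(2^{-j}x).$$

We call $g\in C^2[0,\infty)$ *admissible with constant $A$* if it satisfies the conditions of [1]:

$$|g(r)|,\ |g''(r)|\le A(1+r)^{-n-3},\qquad |g'(r)|\le Ar(1+r)^{-n-4}.$$

Let $G_\ell(r)=r^{n-1}g_\ell(r)\mathbf 1_{r>0}$ and

$$M_\ell(\rho)=\int_{\mathbb S^{n-1}}Z_\ell(\omega_1)\widehat{G_\ell}(\rho\omega_1)\,d\omega.\tag{4}$$

The Funk–Hecke formula and the addition theorem [4, Chapter 1] give

$$\sum_m\widehat\psi_{\ell,m}(\xi)\overline{\widehat\psi_{\ell,m}(\xi')}=M_\ell(|\xi|)\overline{M_\ell(|\xi'|)}\,P_\ell\Big(\frac{\xi\cdot\xi'}{|\xi||\xi'|}\Big).\tag{5}$$

The function $i^\ell M_\ell$ is real and continuous, and it vanishes at zero and at infinity. It is identically zero only if $g_\ell=0$.

**Lemma 2.** *(a) If $g_\ell$ is admissible with constant $A_\ell$, then for all $\rho>0$,*

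$$\sum_{j\in\mathbb Z}|M_\ell(2^j\rho)|^2\le C_nA_\ell^2\ell^{-2}.$$

*(b) Suppose all $g_\ell$ equal one admissible profile $g$, and write $G=G_\ell$. There is $\gamma_n>0$ such that, with $h(t)=\gamma_nt^{-n}g(1/t)$ and any $t_0>0$,*

$$\sup_{t\ge t_0}\big|(-1)^{\ell/2}\ell M_\ell(\ell t)-h(t)\big|\to0$$

*as $\ell\to\infty$ through even integers. The supremum is $O(1/\ell)$ if $\widehat G$ decays faster than every power.*

## 5 Weighted Scattering Norms

Put $W_{j,\ell}f=(f*\psi_{j,\ell,m})_m$, and let $\sigma_{j,\ell}f=|W_{j,\ell}f|$ be its pointwise Euclidean length. The transform of [1] is

$$S^kf(\vec j,\vec\ell)=\|\sigma_{j_k,\ell_k}\cdots\sigma_{j_1,\ell_1}f\|_2^2 .$$

We call $(\vec j,\vec\ell)$ a path. For weights $w_\ell\ge0$, set

$$\|S\|_w=\sum_{\vec\ell\in\mathbb N^k}\sum_{\vec j\in\mathbb Z^k}w_{\ell_1}\cdots w_{\ell_k}|S(\vec j,\vec\ell)| .$$

We write $\|\cdot\|_{(s)}$ when $w_\ell=\ell^s$.

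**Theorem 3.** *Let $g_\ell$ be admissible with constants $A_\ell$, and suppose that $\Sigma=\sum_\ell w_\ell A_\ell^2\ell^{-2}$ is finite. Then*

$$\|S^kf\|_w\le C_{n,k}\Sigma^k\|f\|_2^2 .$$

In particular, the unweighted norm is well-defined when the $A_\ell$ are bounded.

## 6 Stability Properties

The commutator constant needs no power of $\ell$ beyond $A_\ell$, even when all wavelets of degree $\ell$ are taken together.

**Lemma 4.** *If $g_\ell$ is admissible with constant $A_\ell$ and $\|D\tau\|_\infty\le\varepsilon\le1/2$, then*

$$\sum_{j\in\mathbb Z}\|W_{j,\ell}L_\tau f-L_\tau W_{j,\ell}f\|_2^2\le C_nA_\ell^2\varepsilon^2\|f\|_2^2 .$$

**Theorem 5.** *Under the assumptions of Theorem 3, if $\|D\tau\|_\infty\le\varepsilon\le1/2$, then*

$$\|S^kf-S^kL_\tau f\|_w\le C_{n,k}\Sigma^{k-1}\Big(\sum_\ell\frac{w_\ell A_\ell^2}{\ell^2}\min\{1,\ell\varepsilon\}\Big)\|f\|_2^2 .$$

For $w_\ell=\ell^s$ and bounded $A_\ell$, splitting the sum at $\ell=1/\varepsilon$ gives the upper bounds of Section 3.

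## 7 Instability Properties

### 7.1 Bent Fronts

For bounded periodic $f$, define $\overline S^kf$ like $S^kf$, with $\|\cdot\|_{\rm av}$ in place of $\|\cdot\|_2$.

**Lemma 6.** *Let $\tau$ be a shear, possibly zero.*

*(a) If $f$ is bounded and periodic and $Q_R=[-R,R]^n$, then on every path*

$$|Q_R|^{-1}S^kL_\tau(f\mathbf 1_{Q_R})\to\overline S^kL_\tau f\qquad(R\to\infty).$$

*(b) If $g_1\ne0$, there is $c_0>0$ with the following property. For every nonnegative $f\in\mathbf L^2$ there are functions $0\le f_J\le2f$, independent of $\tau$, such that on every path*

$$S^{k+1}L_\tau f_J\big((-J,\vec j),(1,\vec\ell)\big)\to c_0S^kL_\tau f(\vec j,\vec\ell)\qquad(J\to\infty).$$

It therefore suffices to prove lower bounds for a nonnegative periodic signal, a shear, and finitely many two-layer paths. Up to a constant, they pass to nonnegative signals in $\mathbf L^2$ and to every depth $k\ge2$.

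**Lemma 7.** *Let $f(x)=\sum_\nu c_\nu e^{i\nu x_1}$ be smooth and periodic, and let $\tau=\theta(x_2)e_1$ be a shear. Fix $j,\ell$ and $B\ge\|M_\ell\|_\infty$. For each nonzero frequency $\nu$ of $f$, suppose that $|H_\nu|\le B$ and*

$$|M_\ell(2^j\rho)-H_\nu|\le\eta\quad\text{for }|\nu|\le\rho\le(1+1/\ell)|\nu| .$$

*Define*

$$V(x)=\Big\|\sum_{\nu\ne0}(\operatorname{sgn}\nu)^\ell c_\nu H_\nu\, e^{i\nu(x_1-\theta(x_2+q/\nu))}\Big\|_{\mathbb E}.$$

*Then*

$$\|\sigma_{j,\ell}L_\tau f-V\|_{\rm av}\le\sum_{\nu\ne0}|c_\nu|\Big(\eta+2B\ell\Big(\|\theta'\|_\infty^2+\frac{\|\theta''\|_\infty}{|\nu|}\Big)\Big).$$

Frequency $\nu$ reads the displacement at transverse distance $q/\nu$. Where $\theta$ is affine, this adds the same phase to every frequency, and the modulus removes it. Where $\theta$ bends, the frequencies fall out of phase. This can nearly erase the second layer.

**Lemma 8.** *Given $0<\eta<1$ and $\beta\ge1$, there are $a,L_0>0$, depending only on $n,\eta,\beta$, with the following property. For $\nu>0$ and $L\ge L_0$, let*

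$$f(x)=1+\cos\nu x_1,\qquad \tau(x)=\frac a\nu\cos(\nu x_2/L)\,e_1 .$$

*Let $L\le\ell\le2L$ and $H=M_\ell(2^j\nu)$. Suppose that $\|M_\ell\|_\infty\le\beta|H|$, and that $|M_\ell(2^j\rho)-H|\le\eta|H|$ for $\nu\le\rho\le(1+1/\ell)\nu$. Then on each path $((j,j'),(\ell,1))$,*

$$\overline S^2f\ge\tfrac1{12}|H|^2|M_1(2^{j'+1}\nu)|^2,\qquad \overline S^2L_\tau f\le9\eta^2|H|^2\|M_1\|_\infty^2 .$$

### 7.2 Lower Bounds for Every Profile

**Theorem 9.** *Suppose $\inf_{\rho>0}\sup_j|M_1(2^j\rho)|>0$. There are $c,C,\ell_0$, depending only on $n$ and $g_1$, with the following property. For every $\ell\ge\ell_0$ and every nonzero profile $g_\ell$, there are $f\ge0$ with $\|f\|_2=1$, a smooth $\tau$ with $\|D\tau\|_\infty\le C/\ell$, and $j'\in\mathbb Z$ such that*

$$(S^2f-S^2L_\tau f)\big((0,j'),(\ell,1)\big)\ge c\|M_\ell\|_\infty^2 .$$

For a unit signal, the coefficient on this path never exceeds $\|M_1\|_\infty^2\|M_\ell\|_\infty^2$. Admissibility is not assumed here, so the theorem covers the Gaussian wavelets of [5] under any normalization. The experiments in [5] use only low degrees and paths with equal degrees, so they fall outside its range.

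**Theorem 10.** *Let $k\ge2$, and let all $g_\ell$ equal one nonzero admissible profile.*

*(a) If $0<s<1$, then for every small $\varepsilon>0$ there are $f\ge0$ with $\|f\|_2=1$ and a shear with $\|D\tau\|_\infty\le\varepsilon$ and $K(\tau)\le2\varepsilon$ such that*

$$\|S^kf-S^kL_\tau f\|_{(s)}\ge c\,\varepsilon^{1-s}.$$

*(b) If $s\ge1$, then $\sup_{\|f\|_2=1}\|S^kf\|_{(s)}=\infty$.*

### 7.3 The Unweighted Norm

At $s=0$, each dyadic range of degrees contributes $O(\varepsilon)$ in Theorem 5. A counterexample must make many ranges contribute for the same signal and deformation. We use a front whose wavelet coefficients nearly vanish on a slab. There the modulus responds to the absolute value of the perturbation, so the first order response survives spatial averaging.

**Theorem 11.** *Let $k\ge2$, let $b\in C_c^\infty(\mathbb R)$ be real and even with $\int b=1$, and take*

$$g_\ell(r)=g(r)=r^{-n-4}\,\widehat b(1/r)\qquad\text{for all }\ell .$$

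*This profile is admissible and its wavelets are smooth. For every small $\varepsilon>0$ there are $f\ge0$ with $\|f\|_2=1$ and a shear with $\|D\tau\|_\infty\le\varepsilon$ and $K(\tau)\le2\varepsilon$ such that*

$$\|S^kf-S^kL_\tau f\|_{(0)}\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)} .$$

**Corollary 12.** *Fix $k\ge2$ and $p\ge0$. Estimate (1) holds in $\|\cdot\|_{(s)}$ for every admissible family with $A_\ell=O(\ell^p)$, with a constant that may depend on the family, if and only if $s<-2p$.*

Theorem 5 gives sufficiency. If $s\ge-2p$, take $g_\ell=\ell^pg$ with $g$ from Theorem 11. The resulting distance dominates the unweighted distance for $g$, so (1) fails.

## 8 Future Work

At $s=0$, our bounds differ by a factor $\sqrt{\log(1/\varepsilon)}$. Closing this gap would be a step toward characterizing general weights $w_\ell$. The endpoint construction also uses the compact support of $b$, and we do not know whether the unweighted transform is Lipschitz stable for the shared profile $e^{-r^2}$. Our lower bounds do not address $k=1$.

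## References

[1] Albert, "Stability results for solid harmonic wavelet scattering," manuscript, February 21, 2023.

[2] A. Chua, M. Hirn, and A. Little, "On generalizations of the nonwindowed scattering transform," *arXiv:2209.05038*, 2022.

[3] R. R. Coifman and Y. Meyer, *Au delà des opérateurs pseudo-différentiels*, Astérisque, vol. 57, 1978.

[4] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[5] M. Eickenberg, G. Exarchakis, M. Hirn, S. Mallat, and L. Thiry, "Solid harmonic wavelet scattering for predictions of molecule properties," *J. Chem. Phys.*, vol. 148, p. 241732, 2018.

[6] M. Getter and S. I. Trapasso, "The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds," *arXiv:2607.21578*, 2026.

[7] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, pp. 1331–1398, 2012.

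[8] F. Nicola and S. I. Trapasso, "Stability of the scattering transform for deformations with minimal regularity," *arXiv:2205.11142*, 2022.

[9] R. Salem and A. Zygmund, "On a theorem of Banach," *Proc. Nat. Acad. Sci. USA*, vol. 33, pp. 293–295, 1947.

[10] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

## A Proof of Lemma 2

Call a profile *annular* if it is supported in $[1/2,2]$ and has $C^2$ norm at most one. Choose $\chi\in C_c^\infty(1/2,2)$ with $\sum_{d\in\mathbb Z}\chi(2^{-d}r)=1$. If $g$ is admissible with constant $A$, then

$$g_{[d]}(r)=2^{dn}g(2^dr)\chi(r)$$

has $C^2$ norm at most $C_nA2^{-|d|}$. Showing the profile in brackets, we have $W_{j,\ell}[g]=\sum_dW_{j+d,\ell}[g_{[d]}]$, with the kernels converging in $\mathbf L^1$. By Minkowski's inequality, it suffices to prove part (a) and Lemma 4 for annular profiles.

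**(a)** Write $M[u]$ for the degree $\ell$ multiplier of a profile $u$ supported in $[1/2,2]$. We use the two bounds

$$|M[u](\rho)|\le C\|u\|_\infty\min\{1,\rho\},\qquad |M[u](\rho)|\le C\|u\|_{C^2}/\rho.\tag{6}$$

The first follows from (4) by Cauchy–Schwarz and the zero mean of $Z_\ell$. For the second, the Fourier transform in (4) is bounded by $C\|u\|_{C^2}(1+\rho|\omega_1|)^{-2}$. On $|\omega_1|\le1/2$, we integrate this bound using $|Z_\ell|\le C$, which follows from (2). On the rest of the sphere we use Cauchy–Schwarz.

Let $\mathcal Du=u''+(n-1)u'/r$. Taking the Fourier transform of the Laplacian of $uY_{\ell,m}$ gives

$$-\rho^2M[u]=M[\mathcal Du]-\ell(\ell+n-2)M[r^{-2}u].$$

For annular $g$, the choice $u=r^2g$ and (6) give $\ell^2|M_\ell(\rho)|\le C\rho$. The choice $u=g$ gives $\rho^2|M_\ell(\rho)|\le C(1+\ell^2/\rho)$. Using the first for $\rho\le\ell$ and the second for $\rho\ge\ell$, we obtain

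$$|M_\ell(\rho)|\le C\ell^{-1}\min\{\rho/\ell,(\ell/\rho)^2\}.\tag{7}$$

Summing over dyadic scales proves (a).

**(b)** Since $n\ge3$, we have $G\in C^1(\mathbb R)$ and $G,G''\in\mathbf L^1$. Thus $|\widehat G(z)|\le C(1+|z|)^{-2}$, and the region $|\omega_1|>1/2$ contributes $O(\rho^{-2})$ to (4). For even $\ell$ and $|y|\le1/2$, formula (2) gives

$$(-1)^{\ell/2}Z_\ell(y)(1-y^2)^{(n-3)/2}=c_n\cos\ell y+O\big(\min\{1,\ell^{-1}+|y|+\ell|y|^3\}\big).$$

Put $\rho=\ell t$ and $y=z/\rho$. Uniformly for $t\ge t_0$,

$$(-1)^{\ell/2}\ell M_\ell(\ell t)=\frac{c_n|\mathbb S^{n-2}|}{t}\int_{\mathbb R}\cos(z/t)\widehat G(z)\,dz+O\Big(\frac1\ell+\int\min\Big\{1,\frac{(1+|z|)^3}\ell\Big\}|\widehat G(z)|\,dz\Big).$$

The first integral equals $\pi G(1/t)$ by Fourier inversion. The error tends to zero by dominated convergence, and it is $O(1/\ell)$ if $\widehat G$ decays rapidly. ∎

## B Proof of Lemma 4

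Assume the profile is annular. Write $W_j=W_{j,\ell}$, $\kappa_j=\ell2^{-j}$ and $[A,B]=AB-BA$.

**Localization.** Let $T$ be a convolution with kernel supported in $|x|\le R$, and let $\phi$ be 1-Lipschitz. Then $\|[T,\phi]\|\le CR\|T\|$ on $\mathbf L^2$. To see this, take a cube $Q$ of side $R$ and center $x_Q$. On $Q$, we may replace $\phi$ by $\phi-\phi(x_Q)$ and restrict the input to $3Q$. We then sum squares over a tiling.

With (7), this gives for $|\alpha|\le2$

$$\|\partial^\alpha W_j\|\le C\ell^{-1}\kappa_j^{|\alpha|},\qquad\|[\partial^\alpha W_j,\phi]\|\le C\kappa_j^{|\alpha|-1}.\tag{8}$$

**Vector fields.** We claim that for a 1-Lipschitz field $v$ and $f\in C_c^1$,

$$\sum_j\|[W_j,v\cdot\nabla]f\|_2^2\le C\|f\|_2^2.\tag{9}$$

Let $\widehat{f_j}(\xi)=\chi_0(\xi/\kappa_j)\widehat f(\xi)$, where $\chi_0\in C_c^\infty$ equals one near zero. Write $f-f_j=\operatorname{div}F^j$, with $F^j=\nabla\Delta^{-1}(f-f_j)$. Plancherel's theorem gives

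$$\sum_j\big(\kappa_j^{-2}\|\nabla f_j\|_2^2+\kappa_j^2\|F^j\|_2^2\big)\le C\|f\|_2^2.\tag{10}$$

Put $\varphi=\operatorname{div}v$. Applying the identity $[T,\phi]\partial u=[\partial T,\phi]u-T(u\,\partial\phi)$ twice yields

$$\begin{aligned}[W_j,v\cdot\nabla]f={}&\sum_a[W_j,v_a]\partial_af_j+\sum_{a,b}\Big([\partial_a\partial_bW_j,v_a]F_b^j-\partial_aW_j(F_b^j\,\partial_bv_a)\Big)\\&-W_j(\varphi f)+W_j(\varphi f_j).\end{aligned}$$

The first line is controlled by (8) and (10), and $W_j(\varphi f)$ is controlled by Lemma 2(a).

For the last term, let $Q$ be a dyadic cube of side $2^j$, and let $m_Q$ be the mean of $f_j$ on $5Q$. On $Q$,

$$W_j(\varphi f_j)=W_j\big(\varphi(f_j-m_Q)\mathbf 1_{5Q}\big)+m_QW_j\varphi .$$

By (8) and the Poincaré inequality, the first summand has norm at most $C\kappa_j^{-1}\|\nabla f_j\|_{\mathbf L^2(5Q)}$. These norms are square summable by (10).

Set $\alpha_Q=\|W_j\varphi\|^2_{\mathbf L^2(Q)}$. Lemma 2(a), applied to $\varphi\mathbf 1_{5Q_0}$, gives $\sum_{Q\subset Q_0}\alpha_Q\le C|Q_0|$ for every dyadic cube $Q_0$. Under this condition, Carleson's lemma [10, Chapter II] states that $\sum_Q\alpha_Q\inf_Qu\le C\int u$ for integrable $u\ge0$.

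Since $\kappa_j^{-1}\le2^j$, we have $|m_Q|\le C\inf_Q\mathcal Mf$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Therefore

$$\sum_Q\alpha_Q|m_Q|^2\le C\|\mathcal Mf\|_2^2\le C\|f\|_2^2,$$

which proves (9).

**Deformations.** For $0\le t\le1$, let $L_t=L_{t\tau}$ and $v_t=\tau\circ(\mathrm{id}-t\tau)^{-1}$. Then $v_t$ is $2\varepsilon$-Lipschitz and $\|L_t^{\pm1}\|\le2^{n/2}$. For $u\in C_c^1$, the chain rule gives

$$L_\tau W_jL_\tau^{-1}u-W_ju=\int_0^1L_t[W_j,v_t\cdot\nabla]L_t^{-1}u\,dt .$$

Apply (9) with $u=L_\tau f$, and extend to $\mathbf L^2$ by density. ∎

## C Proofs of Theorems 3 and 5

Fix $\vec\ell$, and put $\Pi=\prod_iA_{\ell_i}/\ell_i$. Regard $\mathcal Uf=(\sigma_{j_k,\ell_k}\cdots\sigma_{j_1,\ell_1}f)_{\vec j}$ as an element of $\ell^2(\mathbb Z^k;\mathbf L^2)$. By (5) and Lemma 2(a), the layer $u\mapsto(\sigma_{j,\ell}u)_j$ is Lipschitz with constant $CA_\ell/\ell$. Hence $\|\mathcal Uf\|\le C\Pi\|f\|_2$. Squaring and summing against the weights proves Theorem 3.

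The modulus commutes with $L_\tau$. Moving $L_\tau$ across one layer at a time with Lemma 4 gives

$$\|\mathcal UL_\tau f-L_\tau\mathcal Uf\|\le C\Pi\varepsilon(\ell_1+\dots+\ell_k)\|f\|_2 .$$

A change of variables gives $\big|\|L_\tau u\|_2^2-\|u\|_2^2\big|\le C\varepsilon\|u\|_2^2$. Combining these with Cauchy–Schwarz and the bound on $\mathcal U$, we get

$$\sum_{\vec j}|S^kf-S^kL_\tau f|(\vec j,\vec\ell)\le C\Pi^2\min\{1,\varepsilon(\ell_1+\dots+\ell_k)\}\|f\|_2^2 .$$

The minimum is at most $\sum_i\min\{1,\varepsilon\ell_i\}$. Summing against the weights proves Theorem 5. ∎

## D Proof of Lemma 6

**(a)** For bounded $u$ and $\psi\in\mathbf L^1$, dominated convergence gives

$$\|\psi*(u\mathbf 1_{Q_R})-(\psi*u)\mathbf 1_{Q_R}\|_2\le\|u\|_\infty\int|\psi(y)|\,|Q_R\triangle(Q_R+y)|^{1/2}dy=o(R^{n/2}).$$

Each $\sigma_{j,\ell}$ is Lipschitz on $\mathbf L^2$, so the cutoff passes through all $k$ layers with error $o(R^{n/2})$. Also, $L_\tau(f\mathbf 1_{Q_R})$ and $(L_\tau f)\mathbf 1_{Q_R}$ differ on a set of measure $O(R^{n-1})$. This proves (a). The same argument applies to the dilates of any box.

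**(b)** Choose $\rho_1$ with $M_1(\rho_1)\ne0$. Put $\omega=2^J\rho_1$ and $f_J=(1+\cos\omega x_3)f$. Let $\widehat\psi_1=(\widehat\psi_{1,m})_m$. For $a\in\{0,\pm1\}$, Plancherel's theorem and dominated convergence give

$$W_{-J,1}(e^{ia\omega x_3}f)-\widehat\psi_1(a\rho_1e_3)e^{ia\omega x_3}f\to0\quad\text{in }\mathbf L^2 .$$

Since $\widehat\psi_1$ is odd and $f\ge0$, it follows that

$$\sigma_{-J,1}f_J-|M_1(\rho_1)|\,|\sin\omega x_3|\,f\to0\quad\text{in }\mathbf L^2 .$$

The Fourier series of $|\sin|$ converges absolutely, and wavelet multipliers vanish at infinity. Hence $W_{j,\ell}(|\sin\omega x_3|f)\to\frac2\pi W_{j,\ell}f$ for fixed $j,\ell$.

This proves the claim for $\tau=0$, with $c_0=(2|M_1(\rho_1)|/\pi)^2$. A shear does not move $x_3$, so $L_\tau f_J=(L_\tau f)_J$, and the general case follows. ∎

## E Proof of Lemma 7

Expand $e^{-i\nu\theta(x_2)}=\sum_\mu a_{\nu,\mu}e^{i\mu x_2}$. The wavelets annihilate the constant $c_0$. All other frequencies $\xi=(\nu,\mu,0,\dots,0)$ of $L_\tau f$ lie in one plane and have $\nu\ne0$. Since $q\equiv\ell\pmod 2$, formulas (3) and (5) give the exact identity

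$$\sigma_{j,\ell}L_\tau f(x)=\Big\|\sum_{\nu\ne0}\sum_\mu(\operatorname{sgn}\nu)^\ell c_\nu a_{\nu,\mu}\,M_\ell(2^j|\xi|)e^{iq\arctan(\mu/\nu)}e^{i\xi\cdot x}\Big\|_{\mathbb E}.$$

Replacing $M_\ell(2^j|\xi|)e^{iq\arctan(\mu/\nu)}$ by $H_\nu e^{iq\mu/\nu}$ turns the right side into $V(x)$.

If $|\xi|>(1+1/\ell)|\nu|$, then $\ell\mu^2/\nu^2>2$. So for every $\mu$,

$$|M_\ell(2^j|\xi|)-H_\nu|\le\eta+B\ell\mu^2/\nu^2 .$$

Since $|\arctan y-y|\le y^2$ and $|q|\le\ell$, the replacement changes each multiplier by at most $\eta+2B\ell\mu^2/\nu^2$. Finally,

$$\sum_\mu|a_{\nu,\mu}|^2=1,\qquad\Big(\sum_\mu\mu^4|a_{\nu,\mu}|^2\Big)^{1/2}\le\nu^2\|\theta'\|_\infty^2+|\nu|\|\theta''\|_\infty .$$

The triangle inequality in $\nu$ and Parseval's identity in $\mu$ finish the proof. ∎

## F Proof of Lemma 8

By (5), $\sigma_{j,\ell}f=|H|\,|\cos(\nu x_1+\ell\pi/2)|$. Its Fourier coefficients at $\pm2\nu$ have modulus $2|H|/(3\pi)$. Since $8/(9\pi^2)>1/12$, the first inequality follows.

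Apply Lemma 7 with $H_{\pm\nu}=H$. Expanding the square gives

$$V^2=\frac{|H|^2}2\Big(1+(-1)^\ell\operatorname{Re}\big(e^{2i\nu x_1}\zeta(x_2)\big)\Big),\qquad\zeta(x_2)=\mathbb E\,e^{-2ia\cos(\nu x_2/L)\cos(q/L)} .$$

In particular, $\big|V-|H|/\sqrt2\big|\le|H||\zeta|$. Let primes denote independent copies, and let $J_0$ be the Bessel function. Then

$$\|\zeta\|_{\rm av}^2=\mathbb E\,J_0\big(2a(\cos(q/L)-\cos(q'/L))\big).$$

The quantity $\mathbb EJ_0(2a(\cos tX-\cos tX'))$ tends to zero as $a\to\infty$, uniformly for $t\in[1,2]$. Indeed, if $a_i\to\infty$ and $t_i\to t$, dominated convergence applies because $\cos tX\ne\cos tX'$ almost surely. Fix $a$ so that this quantity is at most $\eta^2/2$ on $[1,2]$.

Convergence in law of $q/\ell$, with equicontinuity in $t=\ell/L$, now gives $\|\zeta\|_{\rm av}\le\eta$ for large $L$. By Lemma 7, after enlarging $L_0$,

$$\big\|\sigma_{j,\ell}L_\tau f-|H|/\sqrt2\big\|_{\rm av}\le\Big(2\eta+\frac{4\beta(a^2+a)}L\Big)|H|\le3\eta|H| .$$

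The operator $W_{j',1}$ annihilates constants and has norm at most $\|M_1\|_\infty$. This proves the second inequality. ∎

## G Proof of Theorem 9

Let $2c_1$ be the infimum in the hypothesis. Choose $0<\eta<1$ with $9\eta^2\|M_1\|_\infty^2\le c_1^2/24$. Choose $\nu$ with $|M_\ell(\nu)|=B:=\|M_\ell\|_\infty$, and then $j'$ with $|M_1(2^{j'+1}\nu)|\ge c_1$. Let $f=1+\cos\nu x_1$.

Suppose first that $|M_\ell(\rho)-M_\ell(\nu)|\le\eta B$ on $[\nu,(1+1/\ell)\nu]$. Apply Lemma 8 with $L=\ell$ and $\beta=1$. It gives a shear with $\|D\tau\|_\infty=a/\ell$ that lowers the coefficient by at least $c_1^2B^2/24$. Lemma 6(a) finishes this case.

Otherwise, since $i^\ell M_\ell$ is real and continuous, the interval contains a point $\nu'$ with $|M_\ell(\nu')|=(1-\eta)B$. Take $\tau(x)=(1-\nu'/\nu)x_1e_1$. Then $\|D\tau\|_\infty\le1/\ell$ and $L_\tau f=1+\cos\nu'x_1$.

Write $|\cos y|=\sum_pd_pe^{2ipy}$ and $E(\rho)=\sum_{p\ne0}d_p^2|M_1(2^{j'+1}|p|\rho)|^2$. On our path,

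$$\overline S^2f=B^2E(\nu)\ge c_1^2B^2/12,\qquad\overline S^2L_\tau f=(1-\eta)^2B^2E(\nu').$$

The function $M_1$ is uniformly continuous in $\log\rho$. Hence $E(\nu')-E(\nu)\to0$ as $\ell\to\infty$, at a rate depending only on $M_1$. For large $\ell$, the coefficient therefore drops by at least $\eta c_1^2B^2/24$.

Finally, $L_\tau(f\mathbf 1_{Q_R})$ is the restriction of $L_\tau f$ to a box of volume $(\nu/\nu')|Q_R|\le|Q_R|$. The argument of Appendix D thus transfers the bound to $\mathbf L^2$. ∎

## H Proof of Theorem 10

Choose $\nu$ with $M_1(2\nu)\ne0$. Choose $t_0>0$ and $\vartheta\in(1,2]$ so that $h$ does not vanish on $[t_0/\vartheta,t_0]$. For large $j$, put $L=2^j\nu/t_0$, and consider the even degrees $\ell\in[L,\vartheta L]$.

By Lemma 2, uniformly in these degrees,

$$|M_\ell(2^j\nu)|\ge c/\ell,\qquad\|M_\ell\|_\infty\le C/\ell,$$

and $M_\ell(2^j\rho)$ varies by $o(1/\ell)$ on $[\nu,(1+1/\ell)\nu]$. So Lemma 8 applies with a fixed $\beta$ and a fixed small $\eta$. For one signal and one shear, it gives

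$$(\overline S^2f-\overline S^2L_\tau f)\big((j,0),(\ell,1)\big)\ge c\ell^{-2}$$

in all these degrees. The weighted sum is at least $cL^{s-1}$.

For (a), take the least $j$ with $a/L\le\varepsilon$, so that $L$ is comparable to $1/\varepsilon$. We have

$$\|D\tau\|_\infty=a/L,\qquad\|D^2\tau\|_\infty=a\nu/L^2,\qquad\|\Delta\tau\|_\infty=2a/\nu .$$

Thus $K(\tau)\le2\varepsilon$ for small $\varepsilon$, and Lemma 6 gives the claim.

For (b), the signal $f=1+\cos\nu x_1$ does not depend on $j$. Each large $j$ contributes at least $cL^{s-1}\ge c$ to $\|\overline S^2f\|_{(s)}$. Apply Lemma 6 to arbitrarily large finite partial sums. ∎

## I Proof of Theorem 11

The function $\widehat b$ is real and Schwartz. Hence $g$ vanishes to infinite order at zero, and $g^{(m)}(r)=O(r^{-n-4-m})$ at infinity. So $g$ is admissible, its wavelets are smooth, and $\widehat G$ and $M_1$ decay rapidly. Lemma 2(b) holds with error $O(1/\ell)$ and

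$$h(t)=\gamma_nt^4\,\widehat b(t).$$

**Step 1: the signal.** Choose a smooth, real, even, $2\pi$-periodic function $U$ of mean zero such that

$$U=0\ \text{ for }|y|\le\tfrac12,\qquad U>0\ \text{ for }1\le|y|\le\pi,\qquad\int_{-\pi}^\pi|U(y)|\cos y\,dy<0 .$$

For example, take $U=U_+-U_-$, where $U_\pm$ are even, nonnegative and of mass one. Let $U_-$ be supported in $1/2<|y|<3/4$. Let $U_+$ be positive exactly on $3/4<|y|\le\pi$ and concentrated near $\pm\pi$.

Put $u_0=U$ and $u_t=U*t^{-1}b(\cdot/t)$, so that $\widehat{u_t}(p)=\widehat U(p)\widehat b(tp)$ for $p\in\mathbb Z$. Define

$$\Gamma_t(y)=\sum_{p\ne0}|M_1(|p|)|^2\,\widehat{|u_t|}(p)e^{ipy}.$$

For a large integer $P$, let $\rho_*$ maximize $\rho^P|M_1(\rho)|$. We may assume $\rho_*=1$. Indeed, the profile $\rho_*^{-n}g(r/\rho_*)$ has multipliers $M_\ell(\rho_*\rho)$, and it is a constant multiple of a profile of the stated form. A fixed dilation of $f$ and $\tau$ converts an example for this profile into one for $g$. That dilation preserves $\|D\tau\|_\infty$ and changes $\|D^2\tau\|_\infty$ and $\|\Delta\tau\|_\infty$ by fixed factors.

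Now $|M_1(p)|\le p^{-P}|M_1(1)|$ for $p\ge1$. Therefore

$$\Gamma_0(y)=|M_1(1)|^2\big(2\widehat{|U|}(1)\cos y+O(4^{-P})\big),$$

with an implied constant depending only on $U$. Choose $P$ so that $\Gamma_0<0$ on $[-1,1]$.

As $t\to0$, we have $u_t\to U$ and $\Gamma_t\to\Gamma_0$ uniformly. Since $b$ has compact support, we can fix $t_1>0$ so that for all $t\in[t_1,2t_1]$,

$$u_t=0\ \text{ for }|y|\le\tfrac14,\qquad\Gamma_t\le-c\ \text{ for }|y|\le1,\qquad u_t\ge c\ \text{ for }1\le|y|\le\pi.\tag{11}$$

Our signal is

$$f(x)=C_0+\sum_{p\ne0}p^{-4}\widehat U(p)e^{ipx_1},$$

where $C_0$ is chosen to make it positive. It does not depend on $\varepsilon$.

**Step 2: the shear.** Choose $N$ with $4^{-6N-6}<\varepsilon\le4^{-6N}$. Define $\theta$ by $\theta(0)=0$ and

$$\theta'(y)=\frac\varepsilon2\operatorname{Im}\prod_{d=4N+1}^{5N}\Big(1+\frac i{\sqrt N}\cos(4^{-d}y)\Big).$$

The product has modulus at most $(1+1/N)^{N/2}<2$. The sums $\sum_de_d4^{-d}$ with $e_d\in\{0,\pm1\}$ are distinct and have modulus at most $4^{-4N}$. Thus $\theta'$ has mean zero, and $\theta$ has period $2\pi4^{5N}$. Using Bernstein's inequality for the second bound, we get

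$$\|\theta'\|_\infty\le\varepsilon,\qquad\|\theta''\|_\infty\le4^{-4N}\varepsilon,\qquad|\widehat\theta(4^{-d})|=\frac{\varepsilon4^d}{4\sqrt N}\quad(4N<d\le5N).\tag{12}$$

Let $\tau=\theta(x_2)e_1$. Since $\|\Delta\tau\|_\infty\le2\pi4^{5N}\|D\tau\|_\infty$, we have $K(\pm\tau)\le\varepsilon+CN^2\varepsilon^2\le2\varepsilon$ for small $\varepsilon$.

Fix $4N<d\le5N$ and an even $\ell$ with $t=4^d/\ell\in[t_1,2t_1]$. Put $j=2d$ and $\delta=\varepsilon\ell$. Then $c4^{-2N}\le\delta\le C4^{-N}$ and $\ell\ge c4^{4N}$. Consequently,

$$\ell^{-1}+\varepsilon+\delta^2+\ell\big(\|\theta'\|_\infty^2+\|\theta''\|_\infty\big)\le C4^{-N}\delta.\tag{13}$$

All estimates below are uniform in $d$ and $\ell$.

**Step 3: reduction to a bent front.** Apply Lemma 7 with $H_p=(-1)^{\ell/2}\ell^{-1}h(t|p|)$. By Lemma 2 and the boundedness of $h(y)$ and $yh'(y)$, we may take $B=C/\ell$ and $\eta=C/\ell^2$. Put $\Lambda=\gamma_nt^4/\ell$ and

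$$\phi_p=p\big(\theta(x_2+q/p)-\theta(x_2)\big),\qquad V_\pm(x)=\Big\|\sum_{p\ne0}\widehat{u_t}(p)e^{ipx_1}e^{\mp i\phi_p}\Big\|_{\mathbb E}.$$

Lemma 7 and (13) give

$$\|\Lambda^{-1}\sigma_{j,\ell}L_{\pm\tau}f-L_{\pm\tau}V_\pm\|_{\rm av}+\big\|\Lambda^{-1}\sigma_{j,\ell}f-|u_t|\big\|_{\rm av}\le C4^{-N}\delta .$$

Here and below, $u_t$ and $\Gamma_t$ are evaluated at $x_1$.

The functions $V_\pm$ are uniformly bounded and uniformly Lipschitz in $x_1$. Writing out the convolution therefore gives the pointwise bound

$$|W_{0,1}L_{\pm\tau}V_\pm-L_{\pm\tau}W_{0,1}V_\pm|\le C\varepsilon\int|y|\,|g(|y|)|\,dy\le C\varepsilon .$$

Shears preserve $\|\cdot\|_{\rm av}$. So, with $\mathcal E(u)=\|W_{0,1}u\|_{\rm av}^2$, we have on the path $((j,0),(\ell,1))$

$$\overline S^2L_\tau f+\overline S^2L_{-\tau}f-2\overline S^2f=\Lambda^2\big(\mathcal E(V_+)+\mathcal E(V_-)-2\mathcal E(|u_t|)+O(4^{-N}\delta)\big).\tag{14}$$

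**Step 4: convexity of the modulus.** Let $v=\sum_{p\ne0}\widehat{u_t}(p)e^{ipx_1}\phi_p$. Since $|\phi_p|\le|q|\varepsilon\le\delta$, we have

$$|v|\le C\delta,\qquad V_\pm=\|u_t\mp iv\|_{\mathbb E}+O(\delta^2).$$

Expanding the quadratic form $\mathcal E$ at $|u_t|$ gives

$$\mathcal E(V_+)+\mathcal E(V_-)-2\mathcal E(|u_t|)=2\langle\Gamma_t\Psi\rangle+O(\delta^2),$$

where $\Psi=\|u_t+iv\|_{\mathbb E}+\|u_t-iv\|_{\mathbb E}-2|u_t|$. This function has three properties:

- $\Psi\ge0$ everywhere, by the triangle inequality.
- $\Psi=2\|v\|_{\mathbb E}$ where $u_t=0$.
- $\Psi\le\|v\|_{\mathbb E}^2/|u_t|$ where $u_t\ne0$, by the parallelogram law.

By (11), the region $1\le|x_1|\le\pi$ contributes $O(\delta^2)$, and the integrand is nonpositive on $|x_1|\le1$. Hence

$$\langle\Gamma_t\Psi\rangle\le-c\int_{-1/4}^{1/4}\big\langle\|v\|_{\mathbb E}\big\rangle_{x_2}\,dx_1+C\delta^2,\tag{15}$$

where $\langle\cdot\rangle_{x_2}$ is the mean in $x_2$.

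**Step 5: the perturbation enters the slab.** Define

$$F_t(x_1,z)=\sum_{p\ne0}p\,\widehat{u_t}(p)e^{ipx_1}(e^{iz/p}-1).$$

The Fourier coefficient of $v$ in $x_2$ at frequency $4^{-d}$ is $\widehat\theta(4^{-d})F_t(x_1,q/(\ell t))$. By Minkowski's inequality and (12), the integral in (15) is at least

$$\frac{t\delta}{4\sqrt N}\int_{-1/4}^{1/4}\|F_t(x_1,q/(\ell t))\|_{\mathbb E}\,dx_1.\tag{16}$$

The function $F_t(x_1,z)$ is jointly continuous in $(t,x_1,z)$. So the integral in (16) converges as $\ell\to\infty$, uniformly for $t\in[t_1,2t_1]$, to the continuous function

$$I(t)=\int_{-1/4}^{1/4}\big(\mathbb E|F_t(x_1,X/t)|^2\big)^{1/2}dx_1 .$$

Suppose $I(t)=0$. By continuity, $F_t(0,z)$ vanishes on an interval of $z$. It is entire, so it vanishes identically. Its derivatives of odd order at zero give

$$\sum_{p\ge1}p^{-2m}\widehat{u_t}(p)=0\qquad\text{for all }m\ge0,$$

because $u_t$ is even. As $m\to\infty$, the first nonzero term would dominate the sum. Thus $u_t=0$, which contradicts (11).

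So $I$ has a positive minimum on $[t_1,2t_1]$. For large $N$, the quantity (16) is at least $c\delta/\sqrt N$.

**Step 6: summation.** We have $4^{-N}=o(N^{-1/2})$ and $\Lambda\ge c/\ell$. Thus (13)–(16) give, for large $N$,

$$\big(\overline S^2L_\tau f+\overline S^2L_{-\tau}f-2\overline S^2f\big)\big((2d,0),(\ell,1)\big)\le-\frac{c\,\varepsilon}{\ell\sqrt N}.$$

For each $d$, the sum of $1/\ell$ over even $\ell\in[4^d/(2t_1),4^d/t_1]$ is bounded below. There are $N$ values of $d$, and all the resulting paths are distinct. Summing over these finitely many paths yields

$$\sum|\overline S^2L_\tau f-\overline S^2f|+\sum|\overline S^2L_{-\tau}f-\overline S^2f|\ge c\,\varepsilon\sqrt N .$$

One of the shears $\pm\tau$ accounts for at least half of this. Since $N$ is comparable to $\log(1/\varepsilon)$, Lemma 6 gives the theorem. ∎
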